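# On the Input Dependence of Minimal Flat Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat output is minimal if its linearizing dynamic extension has the smallest possible dimension $d$. We ask whether a system that has a flat output $\varphi(x)$ or $\varphi(x,u)$ also has a minimal one of the same kind. The analysis is local, at generic points, for smooth systems without redundant inputs. For two inputs, the answer is yes if $d\le3$. For $d\ge4$, restricting the flat output in either way raises the dimension to at most $3d-6$, and this value is attained for every such $d$. For any number of inputs, a system with $d\le3$ has a minimal flat output $\varphi(x,u)$. With three or more inputs, however, the dimension required by flat outputs $\varphi(x)$ is unbounded already for $d=2$, and that required by flat outputs $\varphi(x,u)$ is unbounded already for $d=4$.

## I. Introduction

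Differential flatness [1], [2] reduces trajectory planning and tracking for a nonlinear system to the same tasks for chains of integrators. A system

$$\dot x=f(x,u)\tag{1}$$

with $n$ states and $m$ inputs is flat if $x$ and $u$ can be recovered from finitely many time derivatives of $m$ functions $y=\varphi(x,u,\dot u,\dots,u^{(\nu)})$, called a *flat output*. A flat output $\varphi(x)$ is called $x$-flat, and a flat output $\varphi(x,u)$ is called $(x,u)$-flat. The same names are used for systems that admit such outputs.

Each flat output $\varphi$ has a *differential difference* $d(\varphi)$. This is the least dimension of a dynamic extension after which the system is static feedback linearizable (SFL) with linearizing output $\varphi$. Its minimum over all flat outputs is the differential difference $d_{\rm diff}$ of the system [3], [6].

Many methods for finding or analyzing flat outputs are confined to $x$-flat or $(x,u)$-flat ones, e.g., [5], [7], [8]. In particular, Hartl, Gstöttner and Schöberl [3] compute $d(\varphi)$ for $(x,u)$-flat outputs of three-input systems, extending the two-input formulas of [5]. Their definition of $d_{\rm diff}$ nevertheless ranges over all flat outputs. Let $d_x$ and $d_{xu}$ be the minima over the two restricted classes, so that

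$$d_{\rm diff}\le d_{xu}\le d_x .$$

We ask whether $d_x$ and $d_{xu}$, when finite, equal $d_{\rm diff}$, and if not, how much larger they can be.

The closest earlier results concern very small extensions. Control-affine systems with $d_{\rm diff}=1$ have minimal $x$-flat outputs [4]. For two-input systems with $d_{\rm diff}\le2$, minimal $(x,u)$-flat outputs are constructed in [6]. Prolongations of the original inputs are bounded in [9] and minimized in [10], and successive one-fold prolongations are studied in [11]. We are not aware of an earlier comparison of the three numbers in general. Our results, which are local and hold at generic points, are as follows.

A) For any number of inputs, $d_{\rm diff}\le3$ implies that the system is $(x,u)$-flat and that $d_{xu}=d_{\rm diff}$.

B) For two inputs, each of $d_x$ and $d_{xu}$, if finite, is at most $\max\{d_{\rm diff},\,3d_{\rm diff}-6\}$. Both bounds are sharp.

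C) For every $m\ge3$, there are $x$-flat systems with $d_{\rm diff}=2$ and arbitrarily large $d_x$. There are also $x$-flat systems with $d_{\rm diff}=4$ and arbitrarily large $d_{xu}$.

D) For two inputs, we give a sufficient condition, checked by differentiation alone, for a flat output to be minimal among flat outputs of all orders.

Section II fixes the notation, and Section III recalls earlier results. Section IV contains the theorems, Section V two examples, and Section VI the conclusion. The longer proofs are in the appendix.

## II. Notation and Terminology

As in [3], $h_{[i]}$ is the $i$-th time derivative of $h$, and $h_{[i,l]}=(h_{[i]},\dots,h_{[l]})$, which is empty for $i>l$. Multi-indices act componentwise, and $|A|$ is the sum of the entries of $A$. Functions and one-forms are smooth and involve finitely many of the coordinates $x,u,u_{[1]},\dots$. Spans are taken over functions.

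Throughout, $\operatorname{rank}\partial_uf=m\ge2$. We work near generic points. Thus the finitely many ranks in an argument are constant, and each coefficient is either identically zero or nowhere zero.

### A. Differential Flatness

An $m$-tuple $y=\varphi$ is a flat output if locally

$$x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]}).$$

Here $R=(r^1,\dots,r^m)$ lists the highest orders that occur. The forms $\mathrm d\varphi^j_{[i]}$ are then a basis of the space of one-forms. Since $u$ is locally a function of $x$ and $\dot x$, every $r^j$ is at least one. The differential difference of $\varphi$ is

$$d(\varphi)=|R|-n .$$

**Definition 1.** The number $d_{\rm diff}$ is the least $e$ such that flat outputs with $d(\varphi)\le e$ exist near all points of an open dense set. The numbers $d_x$ and $d_{xu}$ are defined likewise with $x$-flat and $(x,u)$-flat outputs. The system is $x$-flat if $d_x<\infty$, and $(x,u)$-flat if $d_{xu}<\infty$. A flat output is *minimal* if no flat output on an open subset of its domain has a smaller differential difference.

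### B. Relative Degrees of One-Forms

We use the relative degree of one-forms, cf. [12], and allow it to be negative. For $t\ge0$, put

$$\mathcal U_t=\operatorname{span}\{\mathrm dx,\mathrm du_{[0,t-1]}\}.$$

For $\omega\in\mathcal U_{t+1}\setminus\mathcal U_t$, let $k(\omega)=-t$. For $\omega\in\mathcal U_0$, let $k(\omega)$ be the least $i$ with $\omega_{[i]}\notin\mathcal U_0$. In a flat system the derivatives of a nonzero form are linearly independent, so $k(\omega)=\infty$ only for $\omega=0$. For a function $a\ne0$,

$$k(\dot\omega)=k(\omega)-1,\qquad k(a\omega)=k(\omega),\qquad k(\omega+\eta)\ge\min\{k(\omega),k(\eta)\}.\tag{2}$$

The last relation is an equality if $k(\omega)\ne k(\eta)$.

We write $k(h)=k(\mathrm dh)$, $k^j=k(\varphi^j)$ and $K=(k^1,\dots,k^m)$. A flat output is $x$-flat if and only if $K\ge1$, and $(x,u)$-flat if and only if $K\ge0$.

A flat output $\varphi$ defines a second degree, namely the relative degree in the extended system $y_{[R]}=v$:

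$$k_\varphi\Big(\sum_{j,i}a_{j,i}\,\mathrm d\varphi^j_{[i]}\Big)=\min\{r^j-i:\ a_{j,i}\ne0\}.$$

It also satisfies (2). For $t\in\mathbb Z$, the forms with $k_\varphi\ge1-t$ make up

$$\mathcal Y^\varphi_t=\operatorname{span}\{\mathrm d\varphi_{[0,R-1+t]}\}.$$

For $t\ge0$, the space $\mathcal U_t$ has codimension $d(\varphi)$ in $\mathcal Y_t^\varphi$. This inclusion and (2) give

$$k\le k_\varphi .\tag{3}$$

### C. Systems with a Parameter

In one proof, a two-input system and its flat outputs also depend on an external signal $w$ and its derivatives, cf. [13]. The time derivative then acts on the coordinates $w_{[i]}$, while $\mathrm d$ treats them as constants. The definitions above keep their meaning. Lemmas 1–3 and Theorem 2 are stated and proved with such a *parameter* allowed, although it is not displayed.

## III. Known Results

For an $(x,u)$-flat output of a two-input system, it is shown in [5] that

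$$r^1-k^1=r^2-k^2=n-k^1-k^2=d(\varphi).\tag{4}$$

Moreover, the system becomes SFL after a $d(\varphi)$-fold prolongation of the new input $\varphi^1_{[k^1]}$.

For an $(x,u)$-flat output of a three-input system, [3, Lemma 1] gives, after relabeling,

$$R=(n-k^3-p^2,\ n-k^1-p^3,\ n-k^1-p^2)$$

with integers $p^j\ge k^j$. Hence every $x$-flat output of a three-input system satisfies

$$d(\varphi)\le2n-6.\tag{5}$$

We need (4) for flat outputs of any order, and include the short argument.

**Lemma 1.** *Every flat output satisfies $0\le r^j-k^j\le d(\varphi)$. If $m=2$, it satisfies (4).*

*Proof.* The first inequality is (3). Let $t$ be large. The forms $\mathrm d\varphi^j_{[k^j+t,\,r^j+t-1]}$ lie in $\mathcal Y^\varphi_t$ and have distinct degrees $k\le-t$. They are therefore independent modulo $\mathcal U_t$, which gives the second inequality.

Let $m=2$, and let $\mathcal T$ be the span of all $\mathrm d\varphi^1_{[i]}$. By (2), $\dim(\mathcal U_t\cap\mathcal T)=k^1+t$. The space $\mathcal U_t$ contains $\mathrm d\varphi^2_{[0,r^2-1]}$, and the highest derivative of $\varphi^2$ in $u_{[i]}$ has order $r^2+i$. So, modulo $\mathcal T$, the space $\mathcal U_t$ has the basis $\mathrm d\varphi^2_{[0,r^2+t-1]}$. Since $\dim\mathcal U_t=n+2t$, we get $n=k^1+r^2$. By symmetry $n=k^2+r^1$, and (4) follows. ∎

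For two inputs, a minimal flat output thus maximizes $k^1+k^2$, whereas dependence on the inputs is governed by $\min K$. The question is how far these two objectives can conflict.

## IV. Main Results

We first treat small differential differences for any number of inputs. We then turn to two inputs, and finally to three or more.

### A. Systems with a Small Differential Difference

**Theorem 1.** *Consider a flat system (1) with any number of inputs.*

*a) If $d_{\rm diff}\le1$, then $d_x=d_{\rm diff}$.*

*b) If $d_{\rm diff}\le3$, then $d_{xu}=d_{\rm diff}$. In particular, the system is $(x,u)$-flat.*

The proof is in Appendix A. Item a) is due to [4] for control-affine systems and is included for comparison. By b) and [5], a two-input system with $d_{\rm diff}\le3$ becomes SFL after $d_{\rm diff}$ prolongations of one suitably chosen input. For $d_{\rm diff}\le2$, this is [6, Theorem 3.3].

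### B. Systems with Two Inputs

Let $\psi=(\theta,\zeta)$ be a flat output with $d(\psi)\ge1$ and multi-indices $K$ and $R$. We order its components so that

$$\delta=k^1-k^2=r^1-r^2\ge0 .$$

**Lemma 2.** *There is exactly one function $\lambda$ such that*

$$\omega=\mathrm d\zeta-\lambda\,\mathrm d\theta_{[\delta]}$$

*satisfies $k(\omega)>k^2$. Moreover, $\lambda\ne0$ and $\omega_{[r^2]}\in\mathcal U_1+\mathcal Y_0^\psi$.*

*Proof.* Let $d=d(\psi)$. For some input,

$$\mathrm du^i\equiv a_1\,\mathrm d\theta_{[r^1]}+a_2\,\mathrm d\zeta_{[r^2]}\pmod{\mathcal Y_0^\psi}$$

with $(a_1,a_2)\ne0$. By (4), all forms in $\mathcal U_1+\mathcal Y_0^\psi$ have $k\ge1-d$, while $k(\theta_{[r^1]})=k(\zeta_{[r^2]})=-d$. Hence $a_1a_2\ne0$. For $\lambda=-a_1/a_2$ we obtain $\omega_{[r^2]}\in\mathcal U_1+\mathcal Y_0^\psi$, and so $k(\omega)\ge r^2+1-d=k^2+1$. Uniqueness follows from $k(\theta_{[\delta]})=k^2$. ∎

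For an $(x,u)$-flat output, $\lambda$ is the ratio of the two rows of the decoupling matrix $\partial_u\psi_{[K]}$.

**Definition 2.** The flat output $\psi$ is *reducible* if $\mathrm d\lambda\in\operatorname{span}\{\mathrm d\theta_{[0,\delta]},\mathrm d\zeta\}$, and *irreducible* otherwise.

**Remark 1.** If $\psi$ is reducible, the equation $\partial_{\theta_{[\delta]}}Z+\lambda\,\partial_\zeta Z=0$ has a local solution $Z(\theta_{[0,\delta]},\zeta)$ with $\partial_\zeta Z\ne0$. Then $\mathrm dZ$ is a combination of $\omega$ and $\mathrm d\theta_{[0,\delta-1]}$, so $k(Z)>k^2$. By (4), the flat output $(\theta,Z)$ has a smaller differential difference. Hence minimal flat outputs with $d(\psi)\ge1$ are irreducible.

The following theorem compares an irreducible flat output with every other flat output. All our lower bounds rest on it.

**Theorem 2.** *Let $\psi$ be an irreducible flat output of a two-input system. Let $\varphi$ be any flat output on the same domain. Then at least one of the following holds:*

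*i) $d(\varphi)\ge d(\psi)$ and $\min_jk(\varphi^j)\le\min_jk(\psi^j)$;*

*ii) $d(\varphi)+d(\psi)\ge2\delta+2$.*

The proof is in Appendix B. Thus a flat output that improves on $\psi$ in either objective must satisfy ii).

**Theorem 3.** *a) Consider a two-input system with $d_{\rm diff}=d$.*

- *If it is $(x,u)$-flat, then $d_{xu}\le\max\{d,3d-6\}$, and $d_{xu}=d$ whenever $n>3d-6$.*
- *If it is $x$-flat, then $d_x\le\max\{d,3d-6\}$, and $d_x=d$ whenever $n>3d-4$.*

*b) Let $d\ge4$ and $N=d-1$. The system*

$$\theta_{[2N-3]}=u^1,\qquad \dot\xi^i=\xi^{i+1}+(-1)^i\binom Ni\theta_{[i]}\,u^2,\quad i=1,\dots,N,\tag{6}$$

*with state $(\theta_{[0,2N-4]},\xi^1,\dots,\xi^N)$ and $\xi^{N+1}=0$, has $d_{\rm diff}=d$ and $d_{xu}=3d-6$. Prolonging both inputs once gives a control-affine system with $d_{\rm diff}=d$ and $d_x=3d-6$.*

*Proof of a).* Let $\kappa=0$ in the first case and $\kappa=1$ in the second. Near a generic point, take a flat output $\varphi$ with both degrees at least $\kappa$, and a flat output $\psi$ with $d(\psi)\le d$. By Remark 1, we may assume that $\psi$ is irreducible or that $d(\psi)=0$.

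If both degrees of $\psi$ are at least $\kappa$, then $\psi$ itself is of the required kind. This includes the case $d(\psi)=0$, in which $K=R$.

Otherwise $k^2\le\kappa-1$, so alternative i) of Theorem 2 fails. Put $n'=n-2\kappa$. By (4),

$$d(\varphi)\le n',\qquad \delta=n-d(\psi)-2k^2\ge n'+2-d .$$

Alternative ii) gives $n'+d\ge2(n'+2-d)+2$. Therefore $d(\varphi)\le n'\le3d-6$, which proves all assertions of a). ∎

Item b) is proved in Appendix C.

### C. Systems with Three or More Inputs

One additional input removes any bound in terms of $d_{\rm diff}$. Let $a\in\{1,2\}$, $b=3a-2$ and $w=(w^1,\dots,w^{m-2})$. Consider

$$p_{[b]}=u^1,\qquad q_{[a]}=u^2,\qquad \dot z=w^1+u^1u^2,\qquad w_{[L]}=(u^3,\dots,u^m).\tag{7}$$

The state is $(p_{[0,b-1]},q_{[0,a-1]},z,w_{[0,L-1]})$, so $n=a+b+1+(m-2)L$.

**Theorem 4.** *For every $m\ge3$ and $L\ge1$, system (7) is $x$-flat with $d_x\le2L$.*

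*a) For $a=1$ and $L\ge4$, it has $d_{\rm diff}=2$ and $d_x\ge L-2$. If also $m=3$, then $d_x=2L=2n-6$.*

*b) For $a=2$ and $L\ge10$, it has $d_{\rm diff}=4$ and $d_{xu}\ge L-6$.*

The proof is in Appendix D. Both thresholds in Theorem 1 are therefore sharp for every $m\ge3$. In a) with $m=3$, two integrators suffice to linearize the system, yet every $x$-flat output needs the largest extension permitted by (5).

### D. Verification of Minimality

**Corollary 1.** *Consider a two-input system.*

*a) An irreducible flat output $\psi$ with $\delta\ge d(\psi)-1$ is minimal.*

*b) Two minimal flat outputs on the same domain, with differential difference one or two, have the same multi-index $R$ up to order.*

*Proof.* In a), both alternatives of Theorem 2 give $d(\varphi)\ge d(\psi)$.

For b), suppose that the multi-indices differ, and let $\psi$ be the output with the larger $\delta$. By (4), both outputs have the same $|K|$. Hence $\delta\ge2$, and alternative i) fails. Alternative ii) then gives $d(\psi)\ge3$, a contradiction. ∎

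To apply a), one computes $K$, obtains $d(\psi)$ from (4), reads off $\lambda$, and checks the rank condition in Definition 2. No bound on the order of competing flat outputs is needed.

## V. Examples

The first example is the smallest case of Theorem 3 b). The second is a mechanical system which shows that Corollary 1 b) does not extend to differential difference three.

**Example 1 (A system with six states).** For $d=4$, system (6) reads

$$\begin{aligned}\dot x^1&=x^2,&\dot x^2&=x^3,&\dot x^3&=u^1,\\ \dot x^4&=x^5-3x^2u^2,\quad&\dot x^5&=x^6+3x^3u^2,\quad&\dot x^6&=-u^1u^2 .\end{aligned}$$

The $(x,u)$-flat output $(u^2,\ x^4+x^1u^2)$ has $R=(6,6)$ and corresponds to six prolongations of $u^2$. By Theorem 3, no $(x,u)$-flat output does better. However, four prolongations of $u^1$ also render the system SFL. The linearizing output is then $(x^1,\zeta)$ with

$$\zeta=\big(3x^3\dot u^1-4(u^1)^2\big)x^4+\big(3x^2\dot u^1-6x^3u^1\big)x^5+\big(12x^2u^1-18(x^3)^2\big)x^6 .$$

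It has $K=(3,-1)$ and $R=(7,3)$. Every minimal flat output of this $(x,u)$-flat system depends on a derivative of the input.

**Example 2 (Planar VTOL aircraft).** Consider the planar VTOL aircraft, cf. [2], [6], without the force-torque coupling and with the rate of the torque as an input:

$$\ddot y^1=-u^2\sin\theta,\qquad \ddot y^2=u^2\cos\theta-1,\qquad\theta_{[3]}=u^1 .$$

Here $n=7$. The position $y$ is a flat output with $K=(2,2)$, $R=(5,5)$ and $d(y)=3$.

With the row vectors $e_1=(\cos\theta,\sin\theta)$ and $e_2=(-\sin\theta,\cos\theta)$, put

$$\zeta=\ddot\theta\,e_1y-2\dot\theta^2e_2y+2\dot\theta\,e_1\dot y .$$

Then

$$\dot\zeta=(u^1+2\dot\theta^3)\,e_1y-3\dot\theta\ddot\theta\,e_2y+3\ddot\theta\,e_1\dot y-2\dot\theta\sin\theta .$$

The input $u^2$ first occurs in $\zeta_{[4]}$, with the coefficient $2\dot\theta u^1-3\ddot\theta^2+4\dot\theta^4$. So $\zeta_{[0,3]}$ and the derivatives of $\theta$ determine $(y,\dot y)$ at generic points. Hence $\psi=(\theta,\zeta)$ is a flat output with $K=(3,1)$, $R=(6,4)$, $d(\psi)=3$ and $\delta=2$.

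The function $\lambda=e_1y$ is independent of $\theta_{[0,2]}$ and $\zeta$. By Corollary 1 a), $\psi$ is minimal. Thus $d_{\rm diff}=3$, and both $(5,5)$ and $(6,4)$ are multi-indices of minimal flat outputs.

## VI. Conclusion

At generic points, we have determined how much larger the linearizing extension can become when only $x$-flat or $(x,u)$-flat outputs are admitted and such outputs exist. For two inputs there is no loss up to $d_{\rm diff}=3$, and the worst case beyond that is exactly $3d_{\rm diff}-6$. For three or more inputs, the loss passes from zero to unbounded at $d_{\rm diff}=2$ for $x$-flat outputs, and at $d_{\rm diff}=4$ for $(x,u)$-flat outputs.

In particular, a search for three-input flat outputs with differential difference at most three may be confined to the class studied in [3]. It remains open to find a condition for minimality that is both necessary and sufficient, and a counterpart of Theorem 2 for more than two inputs.

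## Appendix

### A. Proof of Theorem 1

Let $\psi$ be a flat output with multi-indices $K$ and $R$, and write $\mathcal Y_t=\mathcal Y_t^\psi$.

*Step 1: The components with $r^j=1$ can be replaced by states without increasing $R$.* Suppose there are $m_1$ such components. Let $\rho$ be the rank of the Jacobian of $F_x$ with respect to them. We compute modulo the differentials of all derivatives of the other components.

The forms $\mathrm dx_{[0,t]}$ then span at most $\rho(t+1)$ dimensions. Since $\psi$ is a function of $x_{[0,t_0]}$ for some $t_0$, they also span at least $m_1(t+1-t_0)$ dimensions. Letting $t$ grow gives $\rho=m_1$. We can therefore solve $m_1$ of the equations $x=F_x$ for these components, and use the corresponding states in their place.

By Lemma 1, the components with $r^j\ge2$ have $k^j\ge2-d(\psi)$. This proves a), and it proves b) when $d(\psi)\le2$. For $d(\psi)=3$ it proves b) unless some component $h$ has $r^j=2$ and $k^j=-1$. We assume this from now on.

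*Step 2: There is a function $v(x,u)$ with $\mathcal U_1\cap\mathcal Y_0=\operatorname{span}\{\mathrm dx,\mathrm dv\}\ne\mathcal U_0$.* Time differentiation induces a surjective linear map

$$\mathcal U_0\to\mathcal U_1/(\mathcal U_1\cap\mathcal Y_0)$$

with kernel $\mathcal U_0\cap\mathcal Y_{-1}$. Since $\dim\mathcal Y_{-1}=n+3-m$, it follows that

$$\dim(\mathcal U_0+\mathcal Y_{-1})+\dim(\mathcal U_1\cap\mathcal Y_0)=2n+3 .\tag{8}$$

The space $\mathcal Y_0$ has dimension $n+3$ and contains $\mathrm dh$ and $\mathrm d\dot h$, whose degrees are $-1$ and $-2$. Hence

$$\dim(\mathcal U_1\cap\mathcal Y_0)\le n+1,\qquad\dim(\mathcal U_2\cap\mathcal Y_0)\le n+2 .$$

By Lemma 1, $\mathcal U_0+\mathcal Y_{-1}\subset\mathcal U_2\cap\mathcal Y_0$. So (8) forces equality in both bounds and in this inclusion. For one of the functions $z$ in $\psi_{[0,R-2]}$ and some function $\gamma$, we thus have

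$$\begin{aligned}\mathcal U_1\cap\mathcal Y_0&=\operatorname{span}\{\mathrm dx,\ \mathrm dz-\gamma\,\mathrm dh\},\\ \mathcal U_2\cap\mathcal Y_0&=\operatorname{span}\{\mathrm dx,\mathrm dz,\mathrm dh\}=\mathcal U_0+\mathcal Y_{-1},\\ \mathcal Y_0&=\operatorname{span}\{\mathrm dx,\mathrm dz,\mathrm dh,\mathrm d\dot h\}.\end{aligned}$$

In particular, $\dot z=G(x,z,h,\dot h)$. The time derivative of $\mathrm dz-\gamma\,\mathrm dh$ lies in $\mathcal U_2$, which gives $\gamma=\partial_{\dot h}G$. Hence $\mathrm d\gamma\in\mathcal Y_0$.

On the other hand, $z$ and $h$ are functions of $(x,u,\dot u)$ with $\partial_{\dot u}z=\gamma\,\partial_{\dot u}h$ and $\partial_{\dot u}h\ne0$. Hence $\mathrm d\gamma\in\mathcal U_2$, and so $\gamma=\gamma(x,z,h)$. Any first integral $v(x,z,h)$ of $\partial_h+\gamma\partial_z$ with $\partial_zv\ne0$ has the required property.

*Step 3: Prolongation of $v$.* Let $v$ be any function with the property of Step 2. Complete it to an input $(v,u')$, and put $\bar x=(x,v)$. Since $\mathrm dv\in\mathcal U_0+\mathcal Y_{-1}$,

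$$\mathrm d\dot v\in(\mathcal U_1+\mathcal Y_0)\cap\mathcal U_2=\mathcal U_1+\operatorname{span}\{\mathrm dh\}.$$

Also $\mathrm d\dot v\notin\mathcal U_1$. So the prolonged system can be written as

$$\dot{\bar x}=\bar f(\bar x,h,u')=\big(f(\bar x,u'),\ g(\bar x,h,u')\big),\qquad\partial_hg\ne0,$$

with input $(h,u')$.

Let $I=I(\bar x,h)$ be the tuple of the $n+2-m$ functions in $\psi_{[0,R-2]}$ other than $h$. The matrix $\partial_{\bar x}I$ has full row rank. Because $\mathrm d\dot I\in\mathcal Y_0=\operatorname{span}\{\mathrm d\bar x,\mathrm dh,\mathrm d\dot h\}$, we have

$$\partial_{\bar x}I\ \partial_{u'}\bar f=0 .\tag{9}$$

By counting dimensions, $\mathcal H(\bar x,h)=\ker\partial_{\bar x}I$ equals $\operatorname{im}\partial_{u'}\bar f$, of dimension $m-1$. Its projection to the $x$-directions is $\operatorname{im}\partial_{u'}f$. This projection is independent of $u'$ because $\mathcal H$ is, and independent of $h$ because $f$ is. Therefore

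$$\mathcal D=\operatorname{im}\partial_{(h,u')}\bar f=\operatorname{im}\partial_{u'}f\oplus\operatorname{span}\{\partial_v\}$$

depends on $\bar x$ only. It contains every $\mathcal H(\bar x,h)$ with codimension one.

*Step 4: The case $\mathcal Y_{-2}\not\subset\mathcal U_0$.* By Lemma 1, $\mathcal Y_{-2}\subset\mathcal U_1$. We may therefore take $v=\psi^j_{[r^j-3]}$ for some $j$ with $r^j\ge3$. Then $v$ is an entry of $I$. So $\mathcal H$ equals its projection and does not depend on $h$.

Fix a value $h_0$ and put $\tilde I=I(\bar x,h_0)$. Then

$$\mathcal Y_{-1}=\operatorname{span}\{\mathrm d\tilde I,\mathrm dh\}=\operatorname{span}\{\mathrm d\tilde I,\mathrm d\dot v\}.$$

The forms $\mathrm d\psi^j_{[0,r^j-2]}$ with $r^j\ge3$ include $\mathrm d\dot v$. They can thus be completed to a basis of $\mathcal Y_{-1}$ by differentials of entries of $\tilde I$.

Replace the components with $r^j=2$ by these entries, and call the new tuple $\tilde\psi$. The replaced components are functions of $\tilde\psi_{[0,R-2]}$, so $\tilde\psi$ is a flat output with multi-index at most $R$. Its components with $r^j\ge2$ depend on $(x,u)$ only. Step 1 completes this case.

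*Step 5: The case $\mathcal Y_{-2}\subset\mathcal U_0$.* Now the functions $\psi^j_{[0,r^j-2]}$ with $r^j\ge3$ have differentials in $\mathcal U_1\cap\mathcal Y_0$. They depend on $\bar x$ only.

We first show that $\partial_{\bar x}I\,\bar f\ne0$. Otherwise $\dot I=\dot h\,\partial_hI$, which excludes components with $r^j\ge3$. The functions $h,\dot h,I,\dot I$ are then independent. Hence $\partial_{\bar x}\partial_hI$ has rank $n+2-m\ge2$ on $\mathcal H$. However, differentiating (9) gives

$$\partial_{\bar x}\partial_hI\ \partial_{u'}\bar f=-\partial_{\bar x}I\ \partial_h\partial_{u'}\bar f .$$

The columns of $\partial_h\partial_{u'}\bar f$ lie in $\mathcal D$, on which $\partial_{\bar x}I$ has rank one. This is a contradiction.

Choose an entry $I^1$ with $\partial_{\bar x}I^1\bar f\ne0$. At a generic base point $\dot I^1\ne0$, so there are constants $c_0,c_1$ such that this point lies on

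$$M=\{h=c_0+c_1I^1,\ \ \dot h=c_1\dot I^1\}.$$

At that point, $1-c_1\partial_hI^1=\partial_{\bar x}I^1\bar f/\dot I^1\ne0$. The first equation can thus be solved as $h=H(\bar x)$, and locally $M=\{h=H,\ \dot h=\dot H\}$.

Put $\tilde I=I(\bar x,H(\bar x))$. By implicit differentiation, $\mathrm dH$ annihilates $\mathcal H(\bar x,H(\bar x))$, and hence so does $\mathrm d\tilde I$. This space has codimension one in $\mathcal D$. So the Jacobian of $\tilde I_{[1]}$ with respect to $(h,u')$ has rank at most one, and

$$\mathcal Z=\operatorname{span}\{\mathrm d\bar x,\mathrm d\tilde I_{[1]}\}$$

has dimension at most $n+2$.

For each component other than $h$ with $r^j\ge2$, let $\tilde\psi^j$ be the corresponding entry of $\tilde I$. Those with $r^j\ge3$ are unchanged. Let $P$ collect the functions $\tilde\psi^j_{[0,r^j-1]}$. There are $n+1-m_1$ of them, and $\mathcal Z=\operatorname{span}\{\mathrm d\bar x,\mathrm dP\}$.

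On $M$, the functions $P$ agree with the corresponding $\psi^j_{[0,r^j-1]}$. The latter are independent on $M$, since in the coordinates $\psi^j_{[i]}$ the set $M$ only prescribes $h$ and $\dot h$. So the forms $\mathrm dP$ are independent at the base point, and hence near it.

At generic points of this neighborhood, choose $m_1+1$ entries of $\bar x$ whose differentials, together with $\mathrm dP$, span $\mathcal Z$. These entries and the $\tilde\psi^j$ are $m$ functions of $(x,u)$ that parameterize $x$, and hence also $u$. They form an $(x,u)$-flat output with $|\tilde R|\le n+2$.

In all cases, the points that admit a flat output of the required kind form an open set whose closure contains every generic point. This proves b). ∎

### B. Proof of Theorem 2

Let $\psi=(\theta,\zeta)$, and let $\mathcal T$ be the span of all $\mathrm d\theta_{[i]}$. The *order* of a form outside $\mathcal T$ is the largest $i$ for which $\mathrm d\zeta_{[i]}$ occurs in its expansion. Time differentiation raises the order by one.

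Call $\tilde\zeta$ a *partner* of $\theta$ if $(\theta,\tilde\zeta)$ is a flat output. This holds exactly when $\mathrm d\tilde\zeta$ has order zero, that is, when $\tilde\zeta=Z(\theta_{[0,l]},\zeta)$ with $\partial_\zeta Z\ne0$.

We use a standard computation for time-varying single-input systems. Suppose that $\xi$ and the derivatives of $\theta$ and $v$ are coordinates, with $\dot\xi=g(\xi,\theta,v)$. Define

$$b_0=\partial_vg,\qquad b_{l+1}=(\partial_\xi g)\,b_l-\dot b_l .\tag{10}$$

For a row vector $\alpha$, put $\alpha^+=\dot\alpha+\alpha\,\partial_\xi g$. Modulo $\mathcal T$, the derivative of $\alpha\,\mathrm d\xi$ is $\alpha^+\mathrm d\xi+\alpha b_0\,\mathrm dv$. Moreover, $\alpha^+b_l=(\alpha b_l)_{[1]}+\alpha b_{l+1}$. Induction gives the following criterion.

**(C)** The first $i$ derivatives of $\alpha\,\mathrm d\xi$ lie in $\operatorname{span}\{\mathrm d\xi\}+\mathcal T$ if and only if $\alpha b_0=\dots=\alpha b_{i-1}=0$. The coefficient of $\mathrm dv$ in the next derivative is then $\alpha b_i$.

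The count of derivatives in the next lemma is in the spirit of the bound of Sluis and Tilbury [9].

**Lemma 3.** *Let $\varphi$ be a flat output, and let $S=(s^1,s^2)\ge0$ with $\sigma=|S|\ge1$. Suppose that $\theta$ is a function of $\varphi_{[0,S]}$ which depends on $\varphi^1_{[s^1]}$. Then $\theta$ has a partner that is a function of $\varphi_{[0,S-1]}$ and $\theta_{[0,\sigma-2]}$.*

*Proof.* Put $\xi=\varphi_{[0,S-1]}$ and $v=\varphi^2_{[s^2]}$. Solving for $\varphi^1_{[s^1]}$ shows that $\xi$ and the derivatives of $\theta$ and $v$ are coordinates, with $\dot\xi=g(\xi,\theta,v)$.

Let $\rho$ be the largest order among $\mathrm d\xi$ and $\mathrm dv$. The forms $\mathrm d\dot\xi$ have order at most $\rho$. Hence the forms $\mathrm d\xi$ have order less than $\rho$, and $\mathrm dv_{[i]}$ has order $\rho+i$. All these forms together are a basis modulo $\mathcal T$. So $\mathrm d\xi$ and $\mathrm d\zeta_{[0,\rho-1]}$ have the same span modulo $\mathcal T$, and $\rho=\sigma$.

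It follows that $\zeta=Q(\xi,\theta_{[0,l]})$ with $\partial_\xi Q\ne0$. By (C),

$$\partial_\xi Q\ b_i=0,\qquad i=0,\dots,\sigma-2 .\tag{11}$$

By (10), the vectors $b_i$ in (11) involve no derivative of $\theta$ above order $\sigma-2$. Fix all arguments $\theta_{[i]}$ of $Q$ with $i\ge\sigma-1$ at their values at the base point. The resulting function $\tilde Q$ still satisfies (11), and $\partial_\xi\tilde Q\ne0$. By (C), the form $\mathrm d\tilde Q_{[\sigma-1]}$ has order less than $\sigma$. So $\mathrm d\tilde Q$ has order zero. ∎

*Proof of Theorem 2.* Let $K$ and $R$ belong to $\psi$, and let $R_\varphi$ be the multi-index of $\varphi$. Put

$$d=d(\psi),\qquad e=d(\varphi),\qquad c=\min_j\big(k_\varphi(\psi^j)-k^j\big).$$

By (3), $c\ge0$. By (4), $k_\varphi(\psi^j)\ge r^j+c-d$. Therefore, on all one-forms,

$$k_\varphi\ge k_\psi+c-d .\tag{12}$$

*Case $c\ge d$.* By (12), $\mathcal U_0\subset\mathcal Y_0^\psi\subset\mathcal Y_0^\varphi$, and so $e\ge d$. These inclusions also show that $\varphi$, as a flat output of the system $\psi_{[R]}=v$, has multi-index $R_\varphi$ and differential difference $e-d$. Applying (4) to both systems gives

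$$k_\psi(\varphi^j)=r_\varphi^j-(e-d)=k(\varphi^j)+d .$$

Some $\mathrm d\varphi^j$ lies outside $\mathcal T$, and for this component $k_\psi(\varphi^j)\le r^2=k^2+d$. Hence $k(\varphi^j)\le k^2$, and i) holds.

*Case $c<d$.* By (3) and (12), all forms in $\mathcal U_1+\mathcal Y_0^\psi$ have $k_\varphi\ge1+c-d$. Put $\mu=k^2+c$. Lemma 2 gives

$$k_\varphi(\omega)\ge r^2+1+c-d>\mu .\tag{13}$$

The smaller of $k_\varphi(\zeta)$ and $k_\varphi(\theta_{[\delta]})$ is $\mu$. Since $\lambda\ne0$, (2) and (13) show that both equal $\mu$. In particular, $k_\varphi(\theta)=\mu+\delta$.

We claim that

$$k_\varphi(\tilde\zeta)\le\mu\quad\text{for every partner }\tilde\zeta=Z(\theta_{[0,l]},\zeta).\tag{14}$$

Otherwise, by (13), the form $\mathrm d\tilde\zeta-(\partial_\zeta Z)\,\omega\in\mathcal T$ has $k_\varphi>\mu=k_\varphi(\theta_{[\delta]})$. It is then a combination of $\mathrm d\theta_{[0,\delta-1]}$. So $Z$ depends only on $\theta_{[0,\delta]}$ and $\zeta$, and

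$$\lambda=-\partial_{\theta_{[\delta]}}Z\,/\,\partial_\zeta Z .$$

This contradicts irreducibility and proves (14).

Let $S=R_\varphi-k_\varphi(\theta)$. Then $\theta$ is a function of $\varphi_{[0,S]}$. After relabeling the components of $\varphi$, we have $s^1\ge0$, and $\theta$ depends on $\varphi^1_{[s^1]}$. We exclude two degenerate situations.

- Suppose $S=(0,0)$. Then $\varphi^2$ is a partner. Since $r^1_\varphi=r^2_\varphi$, we have $k_\varphi(\omega)\le r^2_\varphi=k_\varphi(\varphi^2)$.
- Suppose $s^2<0$. Then the forms $\mathrm d\varphi^1_{[0,s^1]}$ are dependent modulo $\mathcal T$. Differentiation raises orders, so $\mathrm d\varphi^1\in\mathcal T$, and $\mathcal T$ is the span of all $\mathrm d\varphi^1_{[i]}$. Again $\varphi^2$ is a partner, and $\omega\notin\mathcal T$ gives $k_\varphi(\omega)\le k_\varphi(\varphi^2)$.

Both situations contradict (13) and (14). Hence Lemma 3 applies, and it yields a partner with

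$$k_\varphi(\tilde\zeta)\ge k_\varphi(\theta)+2-|S|=\mu+\delta+2-|S| .$$

By (14), $|S|\ge\delta+2$. Finally, (4) gives

$$|S|=n+e-2(k^1+c)=d+e-\delta-2c .$$

Thus $d+e\ge2\delta+2+2c$, and ii) holds. ∎

### C. Proof of Theorem 3 b)

System (6) has $n=3N-3=3d-6$ states.

*An $(x,u)$-flat output.* Let $y=(u^2,\ \xi^1+\theta u^2)$. By (6) and the Leibniz rule,

$$y^2_{[N]}=\sum_{i=0}^N(-1)^i\binom Ni\big(\theta_{[i]}u^2\big)_{[N-i]}=\theta\,y^1_{[N]} .$$

So the derivatives of $y$ determine $\theta$, and then successively $\xi^1,\dots,\xi^N$. Hence $y$ is a flat output with $K=(0,0)$. By (4), $d(y)=3d-6$.

*An irreducible flat output.* Apply (10) with $v=u^2$. Pascal's rule gives the components

$$b_l^i=(-1)^{i+l}\binom{N+l}{i+l}\theta_{[i+l]},\qquad i=1,\dots,N .$$

Let $\Delta_s$ be the leading principal minor of size $s$ of $(b_0,\dots,b_{N-1})$. It is a nonzero polynomial. Indeed, setting $\theta_{[s]}=1$ and all other derivatives of $\theta$ to zero leaves a regular antidiagonal matrix. Define

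$$\zeta=\alpha\xi=\det(b_0,\dots,b_{N-2},\xi).$$

Then $\alpha b_l=0$ for $l\le N-2$, and $\alpha b_{N-1}=\Delta_N\ne0$. By (C), $u^2$ first occurs in $\zeta_{[N]}$. Hence the forms $\mathrm d\zeta_{[0,N-1]}$ are independent modulo $\mathcal T$ and have the same span there as $\mathrm d\xi$. So $\psi=(\theta,\zeta)$ is a flat output on an open dense set.

The highest derivative in the determinant is $\theta_{[2N-2]}=\dot u^1$, and it occurs only in the entry $b^N_{N-2}$. For $\alpha'=\partial\alpha/\partial\dot u^1$ we obtain

$$\alpha_N=\Delta_{N-1}\ne0,\qquad\alpha'_N=0,\qquad\alpha'_{N-1}=\pm\Delta_{N-2}\ne0 .$$

Consequently $K=(2N-3,-1)$, $\delta=2N-2$, $d(\psi)=N+1=d$ and $\lambda=\alpha'\xi$. The rows $\alpha$ and $\alpha'$ are independent, so $\psi$ is irreducible.

*Lower bounds.* Let $\varphi$ be a flat output on any open set. Alternative ii) of Theorem 2 reads

$$d(\varphi)\ge4N-2-(N+1)=3d-6 .$$

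Both alternatives thus give $d(\varphi)\ge d$, so $d_{\rm diff}=d$. If $\varphi$ is $(x,u)$-flat, alternative i) fails because $k(\zeta)=-1$. Hence $d_{xu}=3d-6$.

Prolonging both inputs raises $n$ by two and each $r^j$ by one, so it preserves all differential differences. The $x$-flat outputs of the prolonged system are exactly the $(x,u)$-flat outputs of (6). This proves the last assertion. ∎

### D. Proof of Theorem 4

*Upper bounds.* Since $w^1=\dot z-p_{[b]}q_{[a]}$, the tuple $(p,q,z,w^2,\dots,w^{m-2})$ is an $x$-flat output. It has

$$R=(b+L,\ a+L,\ 1+L,\ L,\dots,L),$$

and hence differential difference $2L$.

A second flat output comes from integration by parts, as in the classical example $\dot z=\dot p\,\dot q$. Put

$$\zeta=z-u^1q\quad(a=1),\qquad\zeta=z-u^1\dot q+\dot u^1q\quad(a=2).$$

Then $\dot\zeta=w^1+(-1)^ap_{[a+b]}\,q$. For $L\ge a$, the tuple $(p,\zeta,w)$ is therefore a flat output with $R=(2a+b,\ a+1,\ L,\dots,L)$. Thus $d_{\rm diff}\le2a$.

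*The two-input subsystem.* Let $\kappa=2-a$. Regard the first three equations of (7) as a two-input system $\Sigma_0$ with $a+b+1$ states and parameter $w$. We show that $\Sigma_0$ has no flat output with $K\ge\kappa$.

Its flat output $(p,\zeta)$ has $K=(b,1-a)$, differential difference $2a$, $\delta=a+b-1$ and $\lambda=(-1)^aq$. It is irreducible, because $\zeta$ depends on $z$. A flat output $\varphi$ of $\Sigma_0$ with $K\ge\kappa$ would violate alternative i) of Theorem 2. Alternative ii) and (4) would then give

$$2b\le d(\varphi)\le a+b+1-2\kappa=3a+b-3 .$$

This contradicts $b=3a-2$.

*Lower bound.* Suppose that (7) has a flat output $\varphi$ with $K\ge\kappa$ and $d(\varphi)<L-a-b$. Then $|R|\le(m-1)L$. All $r^j$ are positive, so at least two of them are less than $L$, say $r^1$ and $r^2$.

By (3), $k_\varphi(w^i)\ge L$. Hence $w$ depends only on $\varphi^3,\dots,\varphi^m$ and their derivatives. Let $\mathcal W$ be the span of all $\mathrm dw_{[i]}$, and let $\mathcal V$ be the span of all $\mathrm d\varphi^j_{[i]}$ with $j\ge3$. We have shown that $\mathcal W\subset\mathcal V$.

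Assume that $\mathrm d\varphi^j\notin\mathcal W$ for some $j\ge3$. Expansion in terms of the flat output $(p,\zeta,w)$ shows that its derivatives are independent modulo $\mathcal W$. Then $\mathrm dw_{[0,t]}$ and $\mathrm d\varphi^j_{[0,t]}$ are $(m-1)(t+1)$ independent forms. They lie in a subspace of $\mathcal V$ of dimension $(m-2)(t+t_0)$, with $t_0$ fixed. This is impossible for large $t$.

Therefore $\mathcal W=\mathcal V$, and $(\varphi^1,\varphi^2)$ is a flat output of $\Sigma_0$ with $K\ge\kappa$. This has been excluded. We conclude that $d_x\ge L-2$ for $a=1$, and $d_{xu}\ge L-6$ for $a=2$. For the stated values of $L$, Theorem 1 now rules out $d_{\rm diff}<2a$.

*The exact value for $a=1$ and $m=3$.* Let $\varphi(x)$ be a flat output, and let $J=\partial_{(p,q,z)}\varphi$. If $J$ were singular, one component would be a function of the other two and of $w_{[0,L-1]}$. Those two would form an $x$-flat output of $\Sigma_0$. So $J$ is regular, and $(\varphi,w_{[0,L-1]})$ are state coordinates.

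In these coordinates, the identity $\mathrm d\dot z-u^2\mathrm d\dot p-u^1\mathrm d\dot q=\mathrm dw$ becomes

$$\sum_{j=1}^3\big(\beta_j\,\mathrm d\dot\varphi^j+\beta'_j\,\mathrm d\varphi^j\big)=\sum_{i=0}^lA_i\,\mathrm dw_{[i]},\qquad\beta=(-u^2,-u^1,1)\,J^{-1}.$$

Every $\beta_j$ is nonzero, because $J$ does not depend on $u$. The left side is thus nonzero, and we may take $A_l\ne0$. Comparing both sides, the highest derivative of each $\varphi^j$ in $w$ has order $1-l$.

If $l=1$, then $\mathrm dw\in\operatorname{span}\{\mathrm d\varphi\}$, which contradicts the regularity of $J$. So $l=0$, and $u^3=w_{[L]}$ depends on every $\varphi^j_{[L+1]}$. Since $n=L+3$, this gives $d(\varphi)\ge3(L+1)-n=2L$. ∎
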